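# EXPONENTIALLY MANY RECURRENT WORKING SETS IN A COLUMN GENERATION ALGORITHM FOR NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Murphy's algorithm uses a restricted master to choose the constraints that enter a penalty function. He suggested that few of these working sets might be met in applying it. For the logarithmic barrier, we construct a linear program with $m$ constraints, an enclosing box and a starting point for which $2^{m-3}$ working sets recur forever. The first $2^{m-3}-1$ iterations close less than four per cent of the optimality gap. This delay occurs even if no column is dropped, in which case we prove an upper bound of $2^m$. On a second family of linear programs, with coefficients $0,\pm1$, it is PSPACE-hard to decide whether a given constraint is ever penalized. Both families have many optimal solutions. Strict concavity stops the recurrence for all but $m$ values of the tolerance, but it does not remove the delay.

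---

Consider the nonlinear program (NLP)

$$\text{maximize } f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

where $f$ is concave, the $g_i$ are convex, and all are continuous. Murphy [12] combined the penalty methods of Fiacco and McCormick [8] with Generalized Programming [5]. A linear program selects a working set of constraints, and only these are penalized. He proved that the values of the trial solutions converge to the optimal value $f^*$.

He also noted that a change of working set can leave the previous point outside the domain of the next barrier. Every working set that occurs infinitely often defines a relaxation with value $f^*$, and he suggested that this might substantially limit the number of sets to be handled. We determine, to within a factor of eight, how many sets can recur, and we show that his convergence theorem cannot be strengthened to convergence of the working sets or of the trial solutions. The next two sections state the algorithm and the results. A discussion follows, and then the proofs.

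## Statement of the Algorithm

The data are a compact convex set $X$ containing the feasible region, a point $c_0$ with every $g_i(c_0)<0$, a tolerance $\epsilon>0$, and parameters $r_1>r_2>\cdots$ tending to zero. We identify a point of $X$ with the column it determines, and we do not reindex columns.

At iteration $k\ge0$ the restricted master is

$$\text{maximize }\sum_j f(c_j)w_j\quad\text{subject to}\quad \sum_j g_i(c_j)w_j\le0\ \ (i=1,\dots,m),\quad \sum_j w_j=1,\quad w\ge0. \tag{2}$$

The sums run over $c_k$ and the earlier columns that have been retained. Let $W^k$ be an optimal basic solution, with value $z_k$. The trial solution and the next working set are

$$x_k=\sum_j W^k_jc_j,\qquad I_{k+1}=\Big\{i\ \Big|\ \sum_j g_i(c_j)W_j^k>-\epsilon\Big\}. \tag{3}$$

For linear constraints, $I_{k+1}$ consists of those whose slack at $x_k$ is less than $\epsilon$. The next column $c_{k+1}$ solves the subproblem

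$$\underset{x\in X}{\text{maximize}}\quad f(x)+r_{k+1}\sum_{i\in I_{k+1}}\ln(-g_i(x)). \tag{4}$$

This is Frisch's barrier [9], one of the penalty functions proposed in [12]. Both (2) and (4) are solved exactly.

*Murphy's rule* drops every nonbasic column except $c_0$. We call a dropping rule *admissible* if it never drops a column with positive weight in $W^k$. Murphy's rule is admissible, and so is the rule that drops nothing. A set is *recurrent* if it equals $I_k$ for infinitely many $k$.

## Statement of the Results

The first example maximizes one coordinate over the product of an interval and a simplex. For $n\ge1$ put

$$N=\{1,\dots,n\},\qquad T=2^n,\qquad C=2(n+1),\qquad E_i=100n^2\,3^{\,n-i}.$$

The variables are $x=(t,s_1,\dots,s_n)$, and $f(x)=t$. There are $m=n+3$ constraints $g_i=-\epsilon h_i\le0$, where

$$h_i=s_i\ \ (i\in N),\qquad h_{n+1}=\frac{C-\sum_i s_i}{2C},\qquad h_{n+2}=-\frac t2,\qquad h_{n+3}=t+2. \tag{5}$$

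Thus $f^*=0$. The enclosing box and the starting point are

$$X=[-2,0]\times\prod_{i\in N}[\,C-E_i,\ C\,],\qquad c_0=(-1,2,\dots,2). \tag{6}$$

For $0\le\nu<T$, let $S(\nu)\subseteq N$ be the set with $\sum_{i\in S(\nu)}2^{i-1}=\nu$. Put $r_0=1$.

**Theorem 1.** *Let $\epsilon>0$ and $r_1<1$, and apply the algorithm to (5), (6). Assume either that Murphy's rule is used, or that an admissible rule is used and $r_{k+1}\le0.9\,r_k$ for all $k\ge1$. Then every master and every subproblem has a unique solution. For $k=aT+\nu$ with $a\ge0$ and $0\le\nu<T$,*

$$I_{k+1}=S(\nu)\cup\{n+1,n+2\},\qquad 0.96\,r_{aT}<f^*-f(x_k)\le r_{aT}. \tag{7}$$

*In particular, $2^{m-3}$ working sets are recurrent, and $x_k$ does not converge. For $k<T$, (7) holds under every admissible rule without the condition $r_{k+1}\le 0.9\,r_k$.*

**Corollary 2.** *Fix $n$, $\epsilon$ and a parameter sequence with $r_1<1$. Replace the objective by the strictly concave function $f(x)=t-\delta\|x\|^2$. For all sufficiently small $\delta>0$ and every admissible rule, $I_1,\dots,I_T$ are still given by (7), and*

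$$f^*-f(x_k)>0.95\,\big(f^*-f(c_0)\big)\qquad\text{for } k<2^{m-3}.$$

The next theorem limits how much worse an example can be.

**Theorem 3.** *Apply the algorithm to any problem (1).*

*(a) If no column is dropped, then $f^*-f(x_k)\le m\,r_{k+1-2^m}$ for all $k\ge2^m$.*

*(b) Let $f$ be strictly concave, with constrained maximizer $x^*$, and let $\epsilon\ne-g_i(x^*)$ for every $i$. Under any admissible rule, $I_k=\{i\mid g_i(x^*)>-\epsilon\}$ for all large $k$.*

The second example shows that the working sets can carry out a computation. A *network* is a map $F:\{0,1\}^n\to\{0,1\}^n$, with $n\ge2$, in which each output bit is a function of two input bits. Given $\sigma^0$, put $\sigma^{k+1}=F(\sigma^k)$.

**Theorem 4.** *From a network $F$ one can construct, in polynomial time, a linear program with $6n+2$ variables and $27n+4$ constraints, whose feasible region lies in a cube $X$ of side one. Each constraint has at most four nonzero coefficients, all $\pm1$. The constraints include bounds $y^p_{j\gamma}\le1$ for $p\in\{0,1,2\}$, $1\le j\le n$ and $\gamma\in\{0,1\}$.*

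*For every $\sigma^0$, every $0<\epsilon\le1/6$ and every parameter sequence with $r_1<\epsilon$, there is an explicit starting point for which the following hold under every admissible rule.*

*(a) Every master and every subproblem has a unique solution.*

*(b) For $k\ge0$, the bound $y^p_{j\gamma}\le1$ belongs to $I_{k+1}$ if and only if $k\equiv p\pmod 3$ and $\sigma^k_j=\gamma$.*

*(c) For $k\ge2$, $f^*-f(x_k)\le r_{k-1}$.*

**Corollary 5.** *Fix a rational $\epsilon\in(0,1/6]$, a parameter sequence with rational $r_1<\epsilon$, and an admissible rule. Some programs of Theorem 4 have at least $2^n-1$ recurrent working sets. Given such a linear program, a starting point and a constraint, it is PSPACE-hard to decide whether the constraint is ever penalized. It is also PSPACE-hard to decide whether it is penalized infinitely often.*

## Comments on the Results

There are only $2^m$ possible working sets, so the count in Theorem 1 is optimal to within a factor of eight. The difficulty with interior penalties raised in [12] occurs at every iteration with $\nu\ne0$. At those iterations $c_k$ violates a constraint of $I_{k+1}$, and $x_k$ satisfies one with equality. Neither point can be used to start (4).

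The delay is also sharp when all columns are kept. At the last iteration of each cycle, (7) gives

$$f^*-f(x_k)>0.96\,r_{k+1-2^{m-3}},$$

which should be compared with Theorem 3(a). On the same example, the ordinary barrier method applied to all the constraints has error at most $mr_k$. Selecting constraints therefore puts the trial solution exponentially many iterations behind. Murphy's comparison of convergence rates for strictly concave objectives concerns only the limit. Corollary 2 does not contradict it, but shows that the limiting behavior may take exponentially long to appear.

The first example depends on scaling. Its box is exponentially long, although $O(n)$ bits describe each side. Constraints $n+1$ and $n+2$ are scaled so that they are always penalized. The second example has neither feature. It gives exponential recurrence with a smaller exponent, while its objective values converge quickly. We prove nothing about exterior penalties, and Theorem 3(a) is not claimed for Murphy's rule.

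We know of no earlier lower bound for this algorithm. The closest results concern pivoting methods. Exponential examples go back to Klee and Minty [10], whose use of geometrically graded data we borrow. Bach, Disser, Huiberts and Mosis [2] give a recent lower bound for the active-set method. Hardness of predicting a simplex path is due to Disser and Skutella [6], Adler, Papadimitriou and Rubinstein [1], and Fearnley and Savani [7]. From [7] we take the idea of iterating a circuit by passing its state between copies.

Those results do not apply here, since one iteration solves a whole barrier problem and then optimizes over all retained columns. They also concern finite paths, whereas our working sets keep changing while the optimality gap tends to zero. Bolte, Combettes and Pauwels [3] show that Frank–Wolfe iterates can fail to converge when the solution is not unique. Constraint selection is still used in interior methods, for example by Laiu and Tits [11]. Their algorithm differs from Murphy's, and our examples make no claim about it.

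## Proof of the Lower Bound

**Proof of Theorem 1.** By (3) and (5), a constraint enters the working set exactly when $h_i(x_k)<1$. The factor $\epsilon$ adds only a constant to (4).

*The subproblem.* For $S\subseteq N$ define $s(S)$ by $s(N)=(2,\dots,2)$ and, for $S\ne N$, by

$$s_i(S)=C\quad(i\in S),\qquad s_i(S)=C-E_i\quad(i\notin S). \tag{8}$$

We claim that if $I_k=S\cup\{n+1,n+2\}$, then the unique solution of the subproblem is

$$c_k=(-r_k,\ s(S)). \tag{9}$$

The subproblem separates. The function $t+r_k\ln(-t)$ is maximized at $t=-r_k$. The remaining variables maximize

$$\sum_{i\in S}\ln s_i+\ln\Big(C-\sum_{i\in N}s_i\Big).$$

If $S=N$, the $n+1$ arguments of the logarithms sum to $C$, so at the maximum each equals $2$.

If $S\ne N$, the function is strictly decreasing in each $s_i$ with $i\notin S$, so these variables take their lower bounds. Then

$$C-\sum_i s_i\ \ge\ 100n^2-(n-1)C\ >\ C.$$

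The derivative in each $s_i$ with $i\in S$ is therefore positive throughout $(0,C]$, and these variables take their upper bounds. This proves (9).

*The induction.* We prove (7) by induction on $k=aT+\nu$, together with the description of $W^k$ given below. For $k=0$ the only column is $c_0=(-r_0,s(N))$, and (7) is immediate. For $k\ge1$, the induction hypothesis and (9) determine $c_1,\dots,c_k$.

Suppose first that $\nu=0$. Then $c_k=(-r_k,s(N))$ is strictly feasible and has a larger objective value than every earlier column. The unique solution of the master gives it weight one, and (7) follows. This weight and the $m$ slacks are all positive, so they form the basis. Murphy's rule therefore keeps only $c_k$ and $c_0$.

Now let $\nu\ge1$, and write $S=S(\nu)$ and $b=c_{aT}$. The columns generated after $b$ come from the sets $S(0),\dots,S(\nu-1)$, in this order. None of these sets is $N$, and the objective values of the columns increase strictly. For $l\in S$ define

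$$S_l=\{1,\dots,l-1\}\cup\{i\in S\mid i>l\}. \tag{10}$$

In binary order, $S_l$ is the last set that agrees with $S$ above $l$ and omits $l$. In particular it precedes $S$. Let $d_l$ be the column generated from $S_l$ in the present cycle. We shall show that the master gives positive weight exactly to $b$ and the $d_l$.

These columns are available. If $l=\min S$, then $S_l=S(\nu-1)$, so $d_l$ is the new column $c_k$. If $l>\min S$, then $S(\nu-1)$ contains $l$ and agrees with $S$ above $l$. By induction, $d_l$ then had positive weight in the preceding master. The column $b$ also had positive weight there.

*A feasible solution.* Put

$$B=2\sum_{l\in S}\frac1{E_l},\qquad V=\frac{B}{1-nB},\qquad w_l=\frac{2(1+nV)}{E_l}\quad(l\in S). \tag{11}$$

Then $\sum_l w_l=V$. Since $B<3/(100n^2)$, we have

$$0<V<\frac1{30n^2}. \tag{12}$$

Give weight $w_l$ to $d_l$ and weight $1-V$ to $b$. By (8) and $C-2=2n$, the resulting point has

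$$s_i=2(1+nV)-E_i\sum_{l\in S:\ i\notin S_l}w_l. \tag{13}$$

An element $i\in S$ is omitted by $S_l$ only when $l=i$. Hence $s_i=0$ for $i\in S$. An element $i\notin S$ is omitted by $S_l$ exactly when $l<i$. Hence, for $i\notin S$,

$$s_i=2(1+nV)\Big(1-\sum_{l\in S,\ l<i}3^{\,l-i}\Big)>1. \tag{14}$$

By (12) and (13),

$$0\le\sum_i s_i\le2n+2n^2V<C,$$

so $0<h_{n+1}\le1/2$. Also $-1<t<0$, so $0<h_{n+2}<1/2$ and $h_{n+3}>1$.

The point is therefore feasible, and its working set is the one in (7). Its error $-t$ lies between $(1-V)r_{aT}$ and $r_{aT}$, as (7) requires. It remains to prove that these weights are the unique optimum.

*A dual certificate.* Let $\Delta_l=f(d_l)-f(b)$, so that $0<\Delta_l<r_{aT}$. Define

$$U=\frac1{1-nB}\sum_{l\in S}\frac{\Delta_l}{E_l},\qquad u_l=\frac{\Delta_l+2nU}{E_l}\quad(l\in S). \tag{15}$$

Then $u_l>0$, $\sum_l u_l=U$ and $U<r_{aT}V/2$. For $x=(t,s)$ put

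$$\Lambda(x)=t+\sum_{l\in S}u_ls_l.$$

By (8) and (15),

$$\Lambda(d_l)-\Lambda(b)=\Delta_l+2nU-E_lu_l=0. \tag{16}$$

We check that every other column $c$ in the master has $\Lambda(c)<\Lambda(b)$. There are three cases.

1. The column $c$ was generated after $b$, from a set $S'$ preceding $S$. Let $l$ be the largest index at which $S'$ and $S$ differ. Then $l\in S\setminus S'$, and $S'$ equals or precedes $S_l$. Since $c\ne d_l$, we have $f(c)<f(d_l)$. The two columns have the same coordinate $s_l$. In every other coordinate indexed by $S$, the column $d_l$ has the largest possible value $C$. Hence $\Lambda(c)<\Lambda(d_l)=\Lambda(b)$.

2. The column is $c_{a'T}$ with $a'<a$. It has the same $s$-coordinates as $b$ and a smaller objective value.

3. The column is any other column older than $b$. No such column is present when $a=0$, or under Murphy's rule. In the remaining case the condition on the parameters gives $f(b)-f(c)\ge r_{aT}/9$. Since $s_l(c)-s_l(b)\le2n$, (12) gives
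$$\Lambda(c)-\Lambda(b)\le-\frac{r_{aT}}9+2nU<r_{aT}\Big(-\frac19+nV\Big)<0.$$

For any feasible weights $w'$ we now have

$$\sum_j w'_jf(c_j)\le\sum_j w'_j\Lambda(c_j)\le\Lambda(b).$$

Equality holds throughout exactly when $w'$ is supported on $b$ and the $d_l$, and $s_l=0$ for all $l\in S$. By (13), these conditions have the unique solution (11). This completes the induction.

Finally, the coordinate $s_1$ of $x_k$ is zero for odd $k$ and exceeds one for even $k$. Thus $x_k$ does not converge. ∎

**Proof of Corollary 2.** Only the finitely many iterations $k<T$ are involved, and at $\delta=0$ each is stable in three respects.

First, each subproblem has a unique maximizer on the compact set $X$. Maximizers of the perturbed subproblem therefore converge to it as $\delta\to0$.

Second, for $1\le k<T$ the optimal solution of the master has $|S|+1$ positive weights and $m-|S|$ positive slacks. Its basis is thus nondegenerate. By $u_l>0$ and the strict inequalities for $\Lambda$, all nonbasic reduced costs are strictly negative, even with all earlier columns present. The same basis remains uniquely optimal under small perturbations, and its solution varies continuously.

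Third, for $1\le k<T$ no $h_i(x_k)$ equals $1$. The set $I_1$ does not depend on $\delta$.

By induction, the working sets are unchanged for small $\delta$, and each $x_k$ tends to its unperturbed value. Also $f^*\to0$ and $f(c_0)\to-1$. The inequality now follows from (7). ∎

## Proof of the Upper Bounds

**Proof of Theorem 3.** We use the standard barrier estimate

$$f(c_j)\ge f^*-mr_j. \tag{17}$$

To verify it, compare $c_j$ with $(1-\lambda)c_j+\lambda x^*$ in the subproblem, where $x^*$ is optimal for (1). Concavity gives

$$0\ge\lambda\big(f^*-f(c_j)\big)+r_j|I_j|\ln(1-\lambda).$$

Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives (17). Note also that $z_k\le f(x_k)\le f^*$, and that $z_k$ is nondecreasing under an admissible rule.

(a) Two of the $2^m+1$ sets $I_{k+1-2^m},\dots,I_{k+1}$ coincide. Say $I_j=I_{j'+1}$, where $k+1-2^m\le j\le j'\le k$. The column $c_j$ is present in master $j'$ and satisfies every constraint in $I_{j'+1}$. All other rows of that master have slack at least $\epsilon$ at $W^{j'}$.

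It is therefore feasible to move a small positive weight onto $c_j$, scaling the other weights down proportionally. Optimality of $W^{j'}$ implies $z_{j'}\ge f(c_j)$. Hence

$$f(x_k)\ge z_{j'}\ge f^*-mr_j\ge f^*-m\,r_{k+1-2^m}.$$

(b) We first recall Murphy's mixing argument. Let $G>0$ bound every $g_i$ from above on $X$, and let $\lambda=\epsilon/(\epsilon+G)$. The weights $(1-\lambda)W^k$, together with weight $\lambda$ on $c_{k+1}$, are feasible in master $k+1$. By (17),

$$z_{k+1}\ge(1-\lambda)z_k+\lambda(f^*-mr_{k+1}),$$

so $z_k\to f^*$.

Regard $W^k$ as a probability measure on $X$. Any weak limit point $\mu$ of these measures satisfies $\int f\,d\mu=f^*$ and $\int g_i\,d\mu\le0$ for all $i$. The mean of $\mu$ is feasible, so Jensen's inequality for $f$ holds with equality. Strict concavity forces $\mu$ to be the point mass at $x^*$. Since $X$ is compact, it follows that $\sum_jg_i(c_j)W_j^k\to g_i(x^*)$ for every $i$. The conclusion follows from (3). ∎

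## Proof of Hardness

**Proof of Theorem 4.** Write $F_j(\sigma)=\varphi_j(\sigma_{\pi(j)},\sigma_{\rho(j)})$ with $\pi(j)\ne\rho(j)$.

*The linear program.* The variables are $t\in[-1,0]$, $q\in[0,1]$ and the $6n$ variables $y^p_{j\gamma}\in[0,1]$. These ranges define $X$. The objective is $f=t$. Superscripts $p$ are read modulo $3$, and we call $y^p$ *block $p$*. Put $Y^p_j=y^p_{j0}+y^p_{j1}$.

Each constraint requires one of the following slacks to be nonnegative:

$$-t,\qquad 1+t,\qquad q-\tfrac15,\qquad \tfrac45-q, \tag{18}$$

$$y^p_{j\gamma},\qquad 1-y^p_{j\gamma}, \tag{19}$$

$$R^p_j=1+Y_j^{p-1}-Y^p_j, \tag{20}$$

$$G^p_{j\alpha\beta}=2-y^p_{\pi(j)\alpha}-y^p_{\rho(j)\beta}+y^{p+1}_{j\gamma}-y^{p+1}_{j,1-\gamma},\qquad\text{where }\gamma=\varphi_j(\alpha,\beta). \tag{21}$$

Here $\alpha$ and $\beta$ range over $\{0,1\}$. There are $4+12n+3n+12n$ constraints, and the feasible region lies in $X$. We call (19)–(21) the *$y$-rows*.

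Let $v(p,\sigma)$ be the following vertex of the $y$-cube:

- in block $p$, $y^p_{j\gamma}=1$ exactly when $\gamma=\sigma_j$;
- block $p+1$ consists of ones;
- block $p-1$ consists of zeros.

Substitution gives these values.

| | $v(p-1,\sigma)$ | $v(p,\sigma)$ | $v(p+1,\sigma)$ |
|---|---|---|---|
| $R^p_j$ | $0$ | $0$ | $3$ |
| $G^p_{j\alpha\beta}$ | $0$ | $\lvert\sigma_{\pi(j)}-\alpha\rvert+\lvert\sigma_{\rho(j)}-\beta\rvert$ | $1$ or $3$ |

Thus every $y$-row has slack in $\{0,1,2,3\}$ at each of these vertices. At the center $e$ of the $y$-cube, every $y$-row has slack $1/2$ or $1$. In particular $f^*=0$.

Put $v_k=v(k,\sigma^k)$ for $k\ge0$, and $v_{-1}=v(2,\sigma^0)$. Let $J_k$ be the set of $y$-rows whose slack vanishes at both $v_k$ and $v_{k-1}$. With $p\equiv k\pmod3$, the table and the definition of the vertices show that $J_k$ consists of:

- every $R^p_j$;
- for each $j$, the row $G^p_{j\alpha\beta}$ with $(\alpha,\beta)=(\sigma^k_{\pi(j)},\sigma^k_{\rho(j)})$;
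- the rows $1-y^p_{j\gamma}$ with $\gamma=\sigma^k_j$;
- the rows $y^{p-1}_{j\gamma}$ whose variable is zero in $v_{k-1}$.

Let $J_k^+$ consist of $J_k$, the row $-t$, and one row for $q$. This last row is $q-\frac15$ for even $k$ and $\frac45-q$ for odd $k$. We shall prove that $I_{k+1}=J_k^+$ for all $k\ge0$. Part (b) then follows from the list above.

*The subproblem.* Suppose that $I_{k+1}=J_k^+$. Among the slacks in $J_k$, the nonzero coefficients have the following signs:

- negative on block $p$;
- positive on block $p-1$;
- in block $p+1$, positive on $y^{p+1}_{j\gamma}$ for $\gamma=\sigma^{k+1}_j$, and negative on the other variable with the same $j$.

Every $y$-variable occurs in at least one of these slacks. Hence $v_{k+1}$ is the only point of the $y$-cube that maximizes all of them simultaneously, and all are positive there. The subproblem separates in $t$, $q$ and $y$, so its unique solution is

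$$c_{k+1}=(-r_{k+1},\ q_{k+1},\ v_{k+1}), \tag{22}$$

where $q_j=1$ for odd $j$ and $q_j=0$ for even $j$.

*The starting point.* Take $c_0=(t_0,q_0,y_0)$ with

$$t_0=-\frac{\epsilon+r_1}2,\qquad q_0=\frac15+\frac\epsilon2,\qquad y_0=\Big(1-\frac{3\epsilon}2\Big)v_0+\epsilon v_{-1}+\frac\epsilon2e. \tag{23}$$

This point is strictly feasible, and $-\epsilon<t_0<-r_1$. The rows of $J_0$ have slack at most $\epsilon/2$. Every other $y$-row has slack at least $1$ at $v_0$ or at $v_{-1}$, and hence more than $\epsilon$ at $y_0$. Checking (18) gives $I_1=J_0^+$.

Every column, including $c_0$, has $-\epsilon<t<0$. So at every iteration the row $-t$ is selected and the row $1+t$ is not. Moreover, all columns satisfy all the $y$-rows. Only the two rows for $q$ can restrict the weights.

*The first master.* Since $f(c_1)>f(c_0)$, the weight of $c_1$ increases until $q=4/5$. The weight left on $c_0$ is

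$$\omega=\frac2{8-5\epsilon},\qquad \frac14<\omega<\frac27.$$

A row of $J_1$ has zero slack at $v_1$ and $v_0$. Its slack at $x_1$ is therefore at most $\omega(3\epsilon+\epsilon/2)<\epsilon$. Every other $y$-row has slack at least

$$\min\{1-\omega,\ \omega(1-3\epsilon/2)\}\ge\frac3{16}>\epsilon.$$

The row $\frac45-q$ has slack zero, and the row $q-\frac15$ has slack $3/5$. Hence $I_2=J_1^+$.

*The later masters.* Let $k\ge2$. By induction, $c_{k-1}$ had positive weight in the preceding master and is still present. The columns $c_k$ and $c_{k-1}$ have, strictly, the largest and second largest objective values.

All columns have $0\le q\le1$, and $q_k$ is $0$ or $1$. The constraints $\frac15\le q\le\frac45$ therefore force $w_k\le4/5$. Consequently

$$z_k\le\tfrac45f(c_k)+\tfrac15f(c_{k-1}),$$

with equality only for the weights $4/5$ and $1/5$ on these two columns. Those weights are feasible, because $q_{k-1}=1-q_k$. So the master has a unique solution, and

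$$x_k=\tfrac45c_k+\tfrac15c_{k-1}. \tag{24}$$

At this point the rows of $J_k$ have slack zero, and every other $y$-row has slack at least $1/5>\epsilon$. The row for $q$ that belongs to $J_k^+$ has slack zero, and the other has slack $3/5$. Thus $I_{k+1}=J_k^+$.

This completes the induction and proves (a) and (b). Part (c) follows from (24). ∎

The same proof applies to Carroll's inverse barrier [4], with $\sqrt{r_k}$ in place of $r_k$ throughout. The choice of barrier affects only the $t$-coordinate in (22).

**Proof of Corollary 5.** Let $F$ be multiplication by a primitive element $\theta$ of the field with $2^n$ elements, written in the basis $1,\theta,\dots,\theta^{n-1}$. This is a shift register in which each output bit depends on at most two input bits. Every nonzero state has period $2^n-1$. By Theorem 4(b), $I_{k+1}$ determines $\sigma^k$, so at least $2^n-1$ working sets recur.

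For the hardness statements, take a deterministic polynomial-space machine that decides a PSPACE-complete language and whose halting configurations are fixed points. For a given input, encode configurations as bit strings of polynomial length, with one flag bit indicating acceptance. Let $\zeta$ be the initial configuration.

The successor map $\Phi$ has a circuit of fan-in at most two that can be constructed in polynomial time. By inserting identity gates, arrange the circuit in layers $0,\dots,D$, with each layer reading only the preceding one. Identify output layer $D$ with input layer $0$, and update all gates simultaneously. This defines a network.

Initialize layers $0,\dots,D-1$ with the values they take when the circuit is evaluated on $\zeta$. At time $k$, layer $0$ then holds $\Phi^{\lceil k/D\rceil}(\zeta)$. Let $j$ be the flag bit of that layer. If the machine accepts, then $\sigma^k_j=1$ for all large $k$. Otherwise $\sigma^k_j=0$ for all $k$.

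By Theorem 4(b), the constraint $y^0_{j1}\le1$ is penalized infinitely often in the first case and never in the second. The linear program and the starting point (23) are computable in polynomial time. ∎
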